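# One Monotone Quantity Suffices to Prove the Dichotomy of Implicit Biases in Grokking

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Jin, Li, Du, Lee and Hu (2024) explained grokking through a theorem on homogeneous neural nets trained with initialization scale $\alpha$ and weight decay $\lambda$: gradient flow represents a kernel predictor shortly before time $\frac1\lambda\log\alpha$, and approaches a KKT point of a max-margin or min-norm problem shortly after it. This paper gives a short, self-contained proof that treats classification and regression together. We show that a concave measure of training progress, divided by $(\alpha e^{-\lambda t})^L$ for a net of degree $L$, never decreases and bounds the path length of the rescaled parameter. This one inequality replaces the loss convergence analysis of the original proof. We also make two necessary corrections to the original statements: a normalizing constant in classification, and a constraint qualification in regression, without which the KKT claim is false.

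## 1 Introduction

An over-parameterized neural net can fit its training set in many ways, and its test performance depends on which one the optimizer selects. The *grokking* phenomenon (Power et al., 2022) shows that this selection can change late in training: test accuracy may jump long after the training error has vanished.

Lyu et al. (2024) proved that such a change occurs for homogeneous nets with large initialization $\alpha$ and small weight decay $\lambda$. At time $\frac{1-c}{\lambda}\log\alpha$, the net agrees with the predictor given by its Neural Tangent Kernel (NTK; Jacot et al., 2018). By time $\frac{1+c}{\lambda}\log\alpha$, it has come close to satisfying the first-order conditions of a max-margin or min-norm problem for the full net. To our knowledge, theirs is the only proof of this result; Appendix A discusses later work. Two features make it long:

1. It first derives explicit loss curves from differential inequalities. It then integrates these curves to localize the parameter, and only afterwards identifies the implicit bias.
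2. The curves depend on the loss function, so classification and regression need separate developments, with nineteen auxiliary statements in total.

**Our Contributions.** We reverse the order of the argument. We first bound the length of the path traveled by the rescaled parameter, using only concavity and homogeneity. A short path forces a moment of low speed, and at that moment the loss must be small. Hence no loss curve has to be computed or integrated.

The rescaling, and the last step from a small regularized loss to approximate stationarity, come from Lyu et al. (2024). The path length bound adapts arguments known for training without weight decay (Telgarsky, 2013; Gunasekar et al., 2018; Oymak and Soltanolkotabi, 2019). Every step is proved here. In summary:

1. We derive the kernel and rich regimes, for both losses, from three short lemmas. The model only needs to be $\mathcal C^1$ rather than $\mathcal C^2$.
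2. We correct the normalizing factor in the kernel theorem for classification. We also show by a three-parameter example that the rich regime theorem for regression is false as printed, and we prove a corrected version. All other conclusions are obtained as originally stated.

## 2 Motivating Example: A Diagonal Net with One Sample

This section only provides intuition. Let $f(a,b)=a^2-b^2$, and run gradient flow on $e^{-f}+\frac\lambda2(a^2+b^2)$ from $(\alpha,\alpha)$. Then

$$\dot f=4(a^2+b^2)e^{-f}-2\lambda f .$$

The two terms compete, which makes $f$ awkward to track. Now set $\rho=\alpha e^{-\lambda t}$ and $u=(a,b)/\rho$. Dividing $f$ by $\rho^2$ removes the second term:

$$\frac{\mathrm d}{\mathrm dt}\frac{f}{\rho^2}=4\|u\|^2e^{-f}=\|\nabla f(u)\|\,\|\dot u\| .$$

So $u$ cannot move unless $f/\rho^2$ grows. Moreover, weight decay stops $f$ from exceeding roughly $\log(\rho^2/\lambda)$. Thus $u$ barely moves until $\rho^2$ is of order $\log\frac1\lambda$, which happens at time $\frac{1-o(1)}{\lambda}\log\alpha$. With many samples, we replace $f$ by a concave function of the outputs, and the identity becomes an inequality in the direction we need.

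## 3 The Dichotomy under Large Initialization and Small Weight Decay

### 3.1 Theoretical Setup

Fix a training set $\{(x_i,y_i)\}_{i=1}^n$, a model $f(\theta;x)$ with $\theta\in\mathbb R^D$, and a vector $\bar\theta\in\mathbb R^D$. We write $f_i(\theta):=f(\theta;x_i)$. Vector norms are Euclidean.

**Assumption 3.1.** For every $x$, the function $f(\cdot\,;x)$ is $\mathcal C^1$ and satisfies $f(\beta\theta;x)=\beta^Lf(\theta;x)$ for all $\beta>0$, where $L\ge1$.

**Assumption 3.2.** The output $f(\bar\theta;x)$ is zero for every $x$.

The condition $L\ge1$ costs nothing, since otherwise $\nabla f(\beta\theta;x)=\beta^{L-1}\nabla f(\theta;x)$ would blow up as $\beta\to0$ for any nonconstant model. Define

$$\mathcal L(\theta):=\frac1n\sum_{i=1}^n\ell(f_i(\theta);y_i),\qquad \mathcal L_\lambda(\theta):=\mathcal L(\theta)+\frac\lambda2\|\theta\|^2 .$$

For $\alpha>1$, let $\theta(t;\alpha)$ be any solution of $\dot\theta=-\nabla\mathcal L_\lambda(\theta)$ with $\theta(0)=\alpha\bar\theta$. Solutions exist for all $t\ge0$, because $\mathcal L_\lambda$ is coercive and does not increase along them. As in Lyu et al. (2024), we let $\alpha\to\infty$ with $\lambda=\lambda(\alpha)=\Theta(\alpha^{-p})$ for a constant $p>0$. We set

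$$T_c^-(\alpha):=\frac{1-c}{\lambda}\log\alpha,\qquad I_c(\alpha):=\Big[\frac1\lambda\log\alpha,\ \frac{1+c}{\lambda}\log\alpha\Big].$$

### 3.2 Classification

Here $y_i\in\{\pm1\}$ and $\ell(\hat y;y)=e^{-y\hat y}$.

#### 3.2.1 Kernel Regime

**Assumption 3.3.** Some vector $h$ satisfies $y_i\langle\nabla f_i(\bar\theta),h\rangle>0$ for all $i$.

The kernel margin

$$\gamma_{\rm ntk}:=\max_{\|h\|\le1}\ \min_i\ y_i\langle\nabla f_i(\bar\theta),h\rangle \tag{K1}$$

is then positive. By scaling and strict convexity of the ball, the maximizer is a unique unit vector $h^*_{\rm ntk}$, the direction of the hard-margin kernel SVM.

**Theorem 3.4** (cf. Lyu et al., Theorem 3.4). *Under Assumptions 3.1–3.3, for every $c\in(0,1)$ and every input $x$,*

$$\lim_{\alpha\to\infty}\frac{f(\theta(T_c^-(\alpha);\alpha);x)}{Z(\alpha)}=\langle\nabla f(\bar\theta;x),h^*_{\rm ntk}\rangle,\qquad Z(\alpha):=\frac1{\gamma_{\rm ntk}}\log\frac{\alpha^{2(L-1)c}}{\lambda}.$$

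The original statement has $\alpha^c$ in place of $\alpha^{2(L-1)c}$, because the factor $2(L-1)$ is dropped in the proof of its Theorem C.9. With that normalization, the limit is multiplied by $\frac{2(L-1)c+p}{c+p}$. The limiting classifier is the same.

**Key Proof Insight.** Let $\rho=\alpha e^{-\lambda t}$ and $u=\theta/\rho$. The progress $M=\log\frac1{\mathcal L}$ is concave in the outputs and is zero when they are zero. Weight decay shrinks the outputs at the same rate as $\rho^L$, so it cannot decrease $M/\rho^L$. Near $\bar\theta$, the loss gradient increases $M/\rho^L$ by at least about $\gamma_{\rm ntk}$ per unit of distance traveled by $u$. This shows both that $u$ moves little and that its displacement has nearly optimal margin. The proof is in Appendix B.2.

#### 3.2.2 Rich Regime

The late phase is described by the problem

$$\min\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_if_i(\theta)\ge1\ \text{ for all } i. \tag{R1}$$

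A feasible $\theta$ is a KKT point if $\theta=\sum_i\mu_iy_i\nabla f_i(\theta)$ for multipliers $\mu_i\ge0$ that vanish whenever $y_if_i(\theta)>1$.

**Theorem 3.5** (Lyu et al., Theorem 3.5). *Under Assumptions 3.1–3.3, let $c>0$ and $\alpha_k\to\infty$. There are times $t_k\in I_c(\alpha_k)$ such that, with $\theta_k:=\theta(t_k;\alpha_k)$, every limit point of $\theta_k/\|\theta_k\|$ is a positive multiple of a KKT point of (R1).*

**Key Proof Insight.** The path of $u$ is short, so $u$ moves slowly at some moment near the end of the kernel regime. At that moment $\mathcal L_\lambda$ is small. The energy argument of Lyu et al. then gives a time in $I_c(\alpha)$ with a small gradient. The proof is in Appendix B.3.

### 3.3 Regression

Here $y=(y_1,\dots,y_n)\in\mathbb R^n$ and $\ell(\hat y;y_i)=(\hat y-y_i)^2$. The same proofs apply, with progress measured by the decrease in the norm of the residual.

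#### 3.3.1 Kernel Regime

**Assumption 3.6.** The vectors $\nabla f_1(\bar\theta),\dots,\nabla f_n(\bar\theta)$ are linearly independent.

In this setting, $h^*_{\rm ntk}$ denotes the solution of

$$\min\ \tfrac12\|h\|^2\quad\text{s.t.}\quad\langle\nabla f_i(\bar\theta),h\rangle=y_i\ \text{ for all } i. \tag{K2}$$

**Theorem 3.7** (Lyu et al., Theorem 3.9). *Under Assumptions 3.1, 3.2 and 3.6, for every $c\in(0,1)$ and every input $x$,*

$$\lim_{\alpha\to\infty}f(\theta(T_c^-(\alpha);\alpha);x)=\langle\nabla f(\bar\theta;x),h^*_{\rm ntk}\rangle .$$

#### 3.3.2 Rich Regime

The counterpart of (R1) is

$$\min\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad f_i(\theta)=y_i\ \text{ for all } i. \tag{R2}$$

A feasible $\theta$ is a KKT point if it lies in the span of the vectors $\nabla f_i(\theta)$.

**Theorem 3.8** (cf. Lyu et al., Theorem 3.10). *Under Assumptions 3.1, 3.2 and 3.6, let $c>0$ and $\alpha_k\to\infty$. There are times $t_k\in I_c(\alpha_k)$ such that $\theta_k:=\theta(t_k;\alpha_k)$ is bounded, $f_i(\theta_k)\to y_i$ for all $i$, and*

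$$\theta_k-\sum_{i=1}^n\mu_{k,i}\nabla f_i(\theta_k)\to0,\qquad\text{where }\ \mu_{k,i}:=\frac{2(y_i-f_i(\theta_k))}{n\lambda(\alpha_k)} .$$

*A limit point $\theta_*$ is a KKT point of (R2) whenever $\mu_k$ is bounded along a subsequence converging to $\theta_*$. This holds automatically if the vectors $\nabla f_i(\theta_*)$ are linearly independent.*

Thus every limit point is an *approximate KKT point* in the sense of Andreani et al. (2011). The original theorem asserts the exact KKT condition with no qualification. Its proof passes to the limit in $\nabla\mathcal L_\lambda\to0$, but the residuals and $\lambda$ both vanish in that limit, and their ratio $\mu_k$ is not controlled. The next example shows that this gap cannot be closed.

#### 3.3.3 Example: A Min-Norm Problem with No KKT Point

Let $\theta=(a,b,z)$ and $\bar\theta=(1,0,0)$. Take labels $y=(1,0)$ and

$$f_1(\theta)=z^3+a^2z+ab^2+bz^2,\qquad f_2(\theta)=a^2b .$$

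These are the outputs of the model $f(\theta;x)=\langle x,(f_1(\theta),f_2(\theta))\rangle$ on the standard basis of $\mathbb R^2$.

**Proposition 3.9.** *This model satisfies Assumptions 3.1, 3.2 and 3.6, and (R2) is feasible but has no KKT point.*

**Proof.** Both outputs are homogeneous cubics that vanish at $\bar\theta$, and $(0,0,1)$ is feasible. The gradients are

$$\nabla f_1=(2az+b^2,\ 2ab+z^2,\ 3z^2+a^2+2bz),\qquad\nabla f_2=(2ab,\ a^2,\ 0).$$

At $\bar\theta$ they equal $(0,0,1)$ and $(0,1,0)$, which are independent. Suppose $\theta=\mu_1\nabla f_1+\mu_2\nabla f_2$ is feasible. In particular $\theta\ne0$.

If $a=0$, then $(0,b,z)=\mu_1(b^2,z^2,3z^2+2bz)$ with $\mu_1\ne0$. The first coordinate gives $b=0$ and the second gives $z=0$, a contradiction.

If $a\neq0$, then $f_2=0$ gives $b=0$. The first coordinate gives $2\mu_1z=1$. Multiplying the third by $2z$ gives $2z^2=3z^2+a^2$, again a contradiction. $\square$

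Every bounded sequence has a limit point, so the unqualified claim fails for this polynomial model, whatever times $t_k$ are chosen.

## 4 Conclusion

We have shown that the sharp change of implicit bias near time $\frac1\lambda\log\alpha$ follows from one monotonicity inequality and the decrease of the regularized loss. The exponential and squared losses differ mainly in the choice of the concave progress measure.

The result keeps the limitations of the original. It concerns gradient flow on smooth models, and its rich regime gives first-order conditions at selected times rather than global optimality. In regression, exact KKT conditions at limit points with dependent gradients require further information about the model. Such points can occur in low-rank matrix completion, and we leave that case open.

## References

- R. Andreani, G. Haeser, J. M. Martínez. On sequential optimality conditions for smooth constrained optimization. *Optimization*, 2011.
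- E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation. *NeurIPS*, 2025. arXiv:2505.20172.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021. arXiv:1906.04540.
- T. Kim. Grokking on interpolation fibers: Kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264, 2026.
- A. Lewkowycz, G. Gur-Ari. On the training dynamics of deep networks with $L_2$ regularization. *NeurIPS*, 2020. arXiv:2006.08643.
- Z. Li, S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.
- K. Lyu, J. Jin, Z. Li, S. S. Du, J. D. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024. arXiv:2311.18817.
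- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020. arXiv:1906.05890.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019. arXiv:1812.10004.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- L. Pracher, P. de Jong, O. Lieshaus, A. Jeffares, S. Rulands. A spectral theory of grokking: Weight decay induces feature learning. arXiv:2609.26679, 2026.
- M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013.
- M. Xu, G. Vardi, I. Safran. To grok grokking: Provable grokking in ridge regression. arXiv:2601.19791, 2026.

## A Additional Related Works

**The Original Proof.** The closest antecedent of our Lemma B.1 is Lemma C.8 of Lyu et al. (2024), which compares the growth of $\log\frac1{\mathcal L}$ with that of the rescaled displacement. That lemma is specific to classification, carries error terms, and is proved after the trajectory has been localized through loss estimates. Ours holds at all times and for both losses, so it can supply the localization and the loss estimates itself. We retain their rescaled variables, their linearization, their use of the null space in regression, and their energy argument for the rich regime.

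**Progress versus Path Length.** Without weight decay, comparing the decrease of the log-loss with the distance traveled is a standard route to margin maximization (Telgarsky, 2013; Gunasekar et al., 2018; see also Ji and Telgarsky, 2021). Lyu and Li (2020) use a monotone smoothed margin for homogeneous nets, normalized by $\|\theta\|^L$. For least squares, Oymak and Soltanolkotabi (2019) bound the path length through the residual norm. Absorbing weight decay into an exponential factor appears in Li and Arora (2020) and Lewkowycz and Gur-Ari (2020). What we add is that concavity lets both path length arguments survive weight decay, and that the resulting bound replaces the convergence analysis.

**Later Analyses of Grokking.** Boursier et al. (2025) obtain a Riemannian norm-minimizing flow as $\lambda\to0$. They fix the initialization and assume a Morse–Bott condition and a bounded unregularized trajectory, which excludes separable classification. Xu et al. (2026) prove grokking for ridge regression. Pracher et al. (2026) and Kim (2026) study the evolution of the tangent kernel and the predictor under the squared loss. These works address different statements from the ones proved here.

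## B Proofs for Classification and Regression

Throughout, $\alpha$ is sufficiently large. Implicit constants may depend on the fixed data of the problem, including $c$ and $x$, but not on $\alpha$ or $t$.

### B.1 Preliminaries

Define the scale, the rescaled parameter and its path length by

$$\rho(t):=\alpha e^{-\lambda t},\qquad u(t):=\frac{\theta(t)}{\rho(t)},\qquad s(t):=\int_0^t\|\dot u(\tau)\|\,\mathrm d\tau .$$

The following notation covers both tasks.

| | Classification | Regression |
|---|---|---|
| outputs $q_i(\theta)$ | $y_if_i(\theta)$ | $f_i(\theta)$ |
| progress $M$ | $-\log\big(\frac1n\sum_ie^{-q_i}\big)$ | $\lVert y\rVert-\lVert y-q\rVert$ |
| $w=\nabla_qM$ | $w_i=e^{-q_i}/\sum_je^{-q_j}$ | $(y-q)/\lVert y-q\rVert$ |
| compact set $W\ni w$ | probability simplex | unit sphere |
| error $\kappa$ | $e^{-M}=\mathcal L$ | $\frac2n\lVert y-q\rVert$ |
| ceiling $\overline M(t)$ | $\log(\rho(t)^{2L-2}/\lambda)$ | $\lVert y\rVert$ |

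Unless indicated otherwise, $q,M,w,\kappa$ are evaluated at $\theta(t)$. If $q=y$ in regression, then $\kappa=0$ and we let $w$ be any unit vector. In both columns, $M$ is a concave function of $q$ that vanishes at $q=0$.

Let $J(\theta)$ be the Jacobian of $q$, so that $-\nabla\mathcal L(\theta)=\kappa J(\theta)^\top w$. Homogeneity gives $J(\theta)=\rho^{L-1}J(u)$ and $J(\theta)\theta=Lq$. Hence

$$\dot u=\kappa\rho^{L-2}J(u)^\top w,\qquad \dot M=\kappa\rho^{2L-2}\|J(u)^\top w\|^2-\lambda L\langle w,q\rangle, \tag{1}$$

where in regression the second identity requires $q\ne y$.

Define the continuous function

$$\gamma(v):=\min_{w'\in W}\|J(v)^\top w'\| .$$

In regression, $\gamma(v)>0$ exactly when the vectors $\nabla f_i(v)$ are independent. In classification, Cauchy–Schwarz and $e^{-q_i}\le n\mathcal L$ give, respectively,

$$\gamma(v)\ge\min_i\langle\nabla q_i(v),h\rangle\ \text{ for every unit vector }h,\qquad\quad \min_iq_i\ge M-\log n. \tag{2}$$

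So $\gamma(\bar\theta)>0$ in both tasks, and $\gamma(\bar\theta)\ge\gamma_{\rm ntk}$ in classification. The first lemma is the main inequality.

**Lemma B.1.** *The ratio $M/\rho^L$ is nondecreasing, and for all $t\ge0$,*

$$\int_0^t\gamma(u)\,\|\dot u\|\,\mathrm d\tau\le\frac{M(t)}{\rho(t)^L}.$$

**Proof.** A concave function lies below its tangent planes. Evaluating the tangent plane at $q$ at the origin gives $0\le M-\langle w,q\rangle$. By (1),

$$\frac{\mathrm d}{\mathrm dt}\frac M{\rho^L}=\frac{\dot M+\lambda LM}{\rho^L}\ge\kappa\rho^{L-2}\|J(u)^\top w\|^2=\|J(u)^\top w\|\,\|\dot u\|\ge\gamma(u)\|\dot u\| .$$

In regression, $M(t)$ is locally Lipschitz, so it suffices to check this inequality at times $t>0$ where $\dot M$ exists. If $q=y$ at such a time, then $M=\|y\|$ is maximal. Thus $\dot M=0$ and $\dot u=0$, and the inequality still holds. Now integrate, using $M(0)=0$. $\square$

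Fix $\epsilon,\gamma_0,G>0$ such that $\gamma_0\le\|J(v)^\top w'\|\le G$ for all $w'\in W$ and all $v$ in the closed ball $\mathcal B$ of radius $\epsilon$ around $\bar\theta$. Define $R\ge1$ and $T_R$ by

$$R^L:=1+\frac{\overline M(0)}{\gamma_0\epsilon},\qquad T_R:=\frac1\lambda\log\frac\alpha R .$$

Then $\rho(T_R)=R$. In classification $R^L=\Theta(\log\alpha)$, and in regression $R$ is a constant. The second lemma says that the path is short until the scale reaches $R$.

**Lemma B.2.** *For $0\le t\le T_R$, we have $M(t)\le\overline M(t)$ and $s(t)<\epsilon\,(R/\rho(t))^L$. In particular, $u(t)\in\mathcal B$.*

**Proof.** Let $t_1\le T_R$ be maximal such that $u\in\mathcal B$ on $[0,t_1]$. We claim that $M\le\overline M$ on this interval. This is immediate in regression. In classification, $M(0)=0<\overline M(0)$. At a first time with $M=\overline M$, we would have $\kappa\rho^{2L-2}=\lambda$ and $M\ge\log\frac1\lambda$. Then (1) and (2) would give

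$$\dot M\le\lambda\Big(G^2-L\log\frac1{n\lambda}\Big)<-(2L-2)\lambda=\frac{\mathrm d\overline M}{\mathrm dt},$$

which is impossible when $M$ reaches $\overline M$ from below.

Since $\overline M(t)\le\overline M(0)<\gamma_0\epsilon R^L$, Lemma B.1 now gives $s(t)<\epsilon(R/\rho(t))^L\le\epsilon$ on $[0,t_1]$. So $u(t_1)$ is in the interior of $\mathcal B$, which forces $t_1=T_R$. $\square$

The third lemma turns a short path into a small error.

**Lemma B.3.** *If $0<\eta\le1$ and $\eta/\lambda\le T\le T_R$, then some $t_0\in[T-\eta/\lambda,T]$ satisfies*

$$\kappa(t_0)\le\frac{e\epsilon}{\gamma_0}\cdot\frac{\lambda R^L}{\eta\,\rho(T)^{2L-2}} .$$

**Proof.** Let $t_0$ minimize $\|\dot u\|$ on the interval. By (1) and Lemma B.2,

$$\gamma_0\,\kappa(t_0)\,\rho(t_0)^{L-2}\le\|\dot u(t_0)\|\le\frac\lambda\eta\,s(T)\le\frac{\lambda\epsilon R^L}{\eta\,\rho(T)^L}.$$

Finally, $\rho(t_0)^{L-2}\ge\rho(T)^{L-2}/e$, because $1\le\rho(t_0)/\rho(T)\le e$ and $L\ge1$. $\square$

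### B.2 Kernel Regime

**Proof of Theorems 3.4 and 3.7.** Let $T=T_c^-(\alpha)$. Since $R=o(\alpha^c)$ and $\rho(T)=\alpha^c$, we have $T\le T_R$, and Lemma B.2 gives $s(T)\to0$. So $u\to\bar\theta$ uniformly on $[0,T]$. The vector $h:=\rho(T)^L(u(T)-\bar\theta)$ satisfies $\|h\|\le\rho(T)^Ls(T)\le\epsilon R^L$. By homogeneity, Assumption 3.2 and differentiability at $\bar\theta$,

$$f(\theta(T);x)=\rho(T)^Lf(u(T);x)=\langle\nabla f(\bar\theta;x),h\rangle+o(R^L). \tag{3}$$

Apply Lemma B.3 with $\eta=1/\log\alpha$ to obtain $\kappa(t_0)=O(\lambda\rho(T)^{2-2L}\log^2\alpha)$. This means $M(t_0)\ge\overline M(T)-O(\log\log\alpha)$ in classification, and $M(t_0)=\overline M(T)-o(1)$ in regression. Lemmas B.1 and B.2 give $e^{-L\eta}M(t_0)\le M(T)\le\overline M(T)=O(R^L)$. Since $\eta\to0$, in both tasks

$$M(T)=\overline M(T)-o(R^L). \tag{4}$$

*Classification.* Here $\overline M(T)=\gamma_{\rm ntk}Z$ and $Z=\Theta(R^L)$. On $[0,T]$ we have $\gamma(u)\ge\gamma_{\rm ntk}-o(1)$, so Lemmas B.1 and B.2 give

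$$(\gamma_{\rm ntk}-o(1))\,\|h\|\le M(T)\le\gamma_{\rm ntk}Z .$$

On the other hand, (2), (3) and (4) give, for every $i$,

$$y_i\langle\nabla f_i(\bar\theta),h\rangle\ge M(T)-\log n-o(Z)=(\gamma_{\rm ntk}-o(1))Z .$$

Thus $h/Z$ is bounded, and each of its limit points has norm at most $1$ and margin at least $\gamma_{\rm ntk}$. By uniqueness in (K1), $h/Z\to h^*_{\rm ntk}$. Dividing (3) by $Z$ proves Theorem 3.4.

*Regression.* Here $R$ is constant, so (4) says that $q(\theta(T))\to y$. By (3), $J(\bar\theta)h\to y$. Let $\Pi$ be the orthogonal projection onto $\ker J(\bar\theta)$. Since $\Pi J(\bar\theta)^\top=0$, (1) gives, uniformly on $[0,T]$,

$$\|\Pi\dot u\|\le\kappa\rho^{L-2}\|J(u)-J(\bar\theta)\|_{\rm op}\le\frac{\|J(u)-J(\bar\theta)\|_{\rm op}}{\gamma_0}\,\|\dot u\|=o(1)\,\|\dot u\| .$$

Hence $\|\Pi h\|\le o(1)\,\rho(T)^Ls(T)\to0$. Every limit point of the bounded family $h$ is therefore feasible for (K2) and lies in the row space of $J(\bar\theta)$, so it equals $h^*_{\rm ntk}$. Now (3) proves Theorem 3.7. $\square$

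### B.3 Rich Regime

**Proof of Theorems 3.5 and 3.8.** Apply Lemma B.3 with $T=T_R$ and $\eta=1$. It gives a time $t_0\le\frac1\lambda\log\alpha$ with $\kappa(t_0)=O(\lambda R^{2-L})=o(1)$. The loss equals $\kappa$ in classification and $n\kappa^2/4$ in regression, so $\mathcal L(\theta(t_0))=O(\lambda R^2)$. Also $\|\theta(t_0)\|\le eR(\|\bar\theta\|+\epsilon)$ by Lemma B.2. Hence, for all $t\ge t_0$,

$$\mathcal L_\lambda(\theta(t))+\int_{t_0}^t\|\nabla\mathcal L_\lambda(\theta(\tau))\|^2\,\mathrm d\tau=\mathcal L_\lambda(\theta(t_0))=O(\lambda R^2).$$

The interval $I_c(\alpha)$ has length $\frac c\lambda\log\alpha$, so it contains a time at which $\|\nabla\mathcal L_\lambda\|=O(\lambda R/\sqrt{\log\alpha})$. For $\alpha=\alpha_k$, let $t_k$ be this time; the finitely many small $\alpha_k$ do not matter.

From now on, evaluate everything at $t_k$ and suppress $k$. With $v:=\theta/R$ and $\sigma:=\kappa R^{L-2}/\lambda\ge0$, we have shown that

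$$\|v\|=O(1),\qquad\mathcal L=O(\lambda R^2),\qquad v-\sigma J(v)^\top w=\frac{\nabla\mathcal L_\lambda(\theta)}{\lambda R}\to0. \tag{5}$$

Given a limit point as in either theorem, pass to a subsequence that realizes it and along which $v\to v_*$ and $w\to w_*$. By (5), $\sigma\gamma(v)\le\|v\|+o(1)$. So if $\gamma(v_*)>0$, then $\sigma$ is bounded, and a further subsequence yields

$$v_*=\sigma_*J(v_*)^\top w_*\qquad\text{for some }\sigma_*\ge0. \tag{6}$$

*Classification.* By (2) and (5), for every $i$,

$$R^Lq_i(v)=q_i(\theta)\ge\log\tfrac1\lambda-O(\log\log\alpha)=\Omega(R^L).$$

So $m:=\min_iq_i(v_*)>0$. In particular $v_*\ne0$, and the given limit point is $v_*/\|v_*\|$. Using this unit vector in (2) gives $\gamma(v_*)\ge Lm/\|v_*\|>0$, so (6) holds. If $q_i(v_*)>m=q_j(v_*)$, then since $R\to\infty$,

$$w_i\le w_i/w_j=\exp\big(-R^L(q_i(v)-q_j(v))\big)\to0 .$$

Thus $w_*$ is supported on the indices with $q_i(v_*)=m$. By (6) and homogeneity, $m^{-1/L}v_*$ is a KKT point of (R1) with multipliers $m^{1-2/L}\sigma_*w_*$. This proves Theorem 3.5.

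*Regression.* Here $R$ is constant and $\mu_k=R^{2-L}\sigma w$. The three parts of (5) say that $\theta_k$ is bounded, that $f_i(\theta_k)\to y_i$, and that $\theta_k-J(\theta_k)^\top\mu_k\to0$. If $\mu_k$ is bounded along a subsequence with $\theta_k\to\theta_*$, then any limit point $\mu_*$ of these multipliers satisfies $\theta_*=J(\theta_*)^\top\mu_*$, so $\theta_*$ is a KKT point of (R2). If the vectors $\nabla f_i(\theta_*)$ are independent, then $\gamma(v_*)>0$, so $\sigma$ and hence $\mu_k$ are bounded along the subsequence. This proves Theorem 3.8. $\square$
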